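\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=25truemm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{claim}{Local claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gauss}{\mathcal{N}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Half-circle Proof of Convergence for a\\ Zeroth-order Random Subspace Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nozawa, Poirion and Takeda introduced a zeroth-order method that minimizes a convex Lipschitz function on $\R^n$ using central differences in random $d$-dimensional subspaces. They stated a global and a local convergence theorem for it. We give a short proof of the global theorem, at full strength and with smaller, explicit constants. The proof writes the central difference as an integral of subgradients along a random half-circle. This one identity yields both the mean and the second moment of the gradient estimator, so neither concentration of measure nor a Poincar\'e inequality is needed. The local theorem cannot be proved in its stated generality, because it is false. We prove it exactly as stated for $d\ge\max\{3,\sqrt n\}$, and we give a counterexample for all large $d\le\kappa\sqrt n$, for each fixed $\kappa<1$.
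\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
  \min_{x\in\R^n} f(x),
\end{equation}
in which $f$ is convex and $L$-Lipschitz, need not be differentiable, and can be accessed only through its values.

A common approach is to run the subgradient method with a finite difference along a random direction in place of a subgradient. Nesterov and Spokoiny~\cite{NS} showed that $O(n^2/\varepsilon^2)$ evaluations then give accuracy $\varepsilon$. Duchi et al.~\cite{DJWW} made the dependence on $n$ nearly linear, and Shamir~\cite{Shamir} obtained $O(n/\varepsilon^2)$ with central differences. The difficulty lies in the second moment of the estimator. Lipschitz continuity applied directly gives $O(n^2L^2)$, whereas $O(nL^2)$ is required.

Nozawa, Poirion and Takeda~\cite{NPT} take the central difference inside a random subspace of dimension $d$. Their global theorem \cite[Theorem~1]{NPT} gives the complexity $O(n/\varepsilon^2)$. Their local theorem \cite[Theorem~3]{NPT} is used to deduce the complexity $O(d^2/\varepsilon^2)$ near a minimizer, under curvature assumptions.

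\subsection{Main Contribution}
Our starting point is that the two query points $x\pm sz$ are the ends of the curve $x+s(z\cos\theta+w\sin\theta)$, $0\le\theta\le\pi$. This curve is a half-circle in the coordinates given by $z$ and $w$. If $z$ and $w$ are independent standard Gaussian vectors, its position and its velocity are independent at each $\theta$. The analysis then reduces to Gaussian moments of order at most four. The results are the following.
\begin{itemize}
\item We prove the global theorem of \cite{NPT} for all $n$ and $d$, with better constants. The whole proof consists of Lemma~\ref{lem:main} and the usual telescoping sum (Theorem~\ref{thm:global}).
\item We prove the local theorem of \cite{NPT} for $d\ge\max\{3,\sqrt n\}$. In this range its local assumptions are not needed (Theorem~\ref{thm:local}).
\item We do not prove the local theorem for smaller $d$. It is false for large $d\le\kappa\sqrt n$ whenever $\kappa<1$ (Theorem~\ref{thm:counter}), and no choice of step sizes gives a local complexity independent of $n$ (Proposition~\ref{prop:span}).
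\end{itemize}

\subsection{Related Works on the Second Moment of Central Differences}
We know of two earlier routes to the bound $O(nL^2)$. Shamir~\cite{Shamir} centers the function values, applies the Cauchy--Schwarz inequality, and bounds a fourth moment by integrating a concentration inequality. The proof in \cite{NPT} is the Gaussian version of this argument. Akhavan et al.~\cite[Lemma~7]{ACPT} use the Poincar\'e inequality on the sphere instead; see Abronin et al.~\cite[Lemma~3.3]{AGD} for a recent version for Lipschitz functions. This is the shortest earlier argument we know, and it gives a better numerical constant than ours. In both routes, the factor $n$ is saved by a quoted theorem. Both also treat the mean of the estimator separately, by introducing a smoothed objective and a formula for its gradient. Our proof replaces these two ingredients by one use of the fundamental theorem of calculus.

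Rotating a pair of Gaussian vectors is an idea of Maurey and Pisier~\cite[Chapter~2]{Pisier}, who join two independent Gaussian vectors by a quarter-circle to prove concentration. What we add is to continue the rotation to $-z$ and to keep the result as an exact identity for the vector-valued estimator. The reduction of the subspace direction to a scaled Gaussian vector, in \eqref{eq:reduction} below, comes from \cite{NPT}.

\subsection{Organization}
Section~\ref{sec:prelim} records two elementary facts. Section~\ref{sec:alg} recalls the algorithm and proves the half-circle identity. Section~\ref{sec:global} completes the proof of the global theorem. Section~\ref{sec:local} treats the local theorem.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $t_+:=\max\{t,0\}$. The following assumption is in force throughout.
\begin{assumption}\label{as:convex}
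The function $f:\R^n\to\R$ is convex and $L$-Lipschitz, and $x^*$ is a solution of \eqref{eq:problem}.
\end{assumption}
For iterates $x_k$, put $r_k:=\|x_k-x^*\|$ and $\Delta_k:=f(x_k)-f(x^*)$. The symbol $\E_k$ stands for expectation conditional on everything sampled before iteration $k$. For a random variable $X$, the symbol $\E_X$ stands for averaging over $X$ alone.

\subsection{Subgradients along Curves}
Fix a measurable choice of subgradients $g(y)\in\partial f(y)$, for instance the one of least norm. Then $\|g(y)\|\le L$. For every $C^1$ curve $\gamma:[0,\pi]\to\R^n$,
\begin{equation}\label{eq:ftc}
  f(\gamma(\pi))-f(\gamma(0))=\int_0^\pi\ip{g(\gamma(\theta))}{\gamma'(\theta)}\,\mathrm d\theta .
\end{equation}
Indeed, $f\circ\gamma$ is Lipschitz, so it is the integral of its derivative. Wherever that derivative exists it equals the integrand, because $t\mapsto f(\gamma(t))-\ip{g(\gamma(\theta))}{\gamma(t)}$ is minimal at $t=\theta$.

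\subsection{Gaussian Vectors}
For $z\sim\Gauss(0,I_m)$ and $v\in\R^m$, expanding in coordinates and using $\E z_i^2=1$ and $\E z_i^4=3$ gives
\begin{equation}\label{eq:moments}
  \E\|z\|^2=m,\quad \E\|z\|^4=m(m+2),\quad \E[\ip vz z]=v,\quad
  \E[\ip vz^2\|z\|^2]=(m+2)\|v\|^2 .
\end{equation}

\section{The Algorithm}\label{sec:alg}
The method \cite[Algorithm~2]{NPT} takes as input a point $x_0$, a dimension $d$, and positive sequences $\{\alpha_k\}$ and $\{\mu_k\}$. Iteration $k$ draws $P_k\in\R^{n\times d}$ and $u_k\in\R^d$ with fresh independent $\Gauss(0,1)$ entries and sets
\begin{equation}\label{eq:alg}
  x_{k+1}=x_k-\alpha_kG_k,\qquad
  G_k:=\frac{f(x_k+\frac{\mu_k}{\sqrt n}P_ku_k)-f(x_k-\frac{\mu_k}{\sqrt n}P_ku_k)}{2\mu_k}\,P_ku_k .
\end{equation}
Let $\rho_k:=\|u_k\|$, $z_k:=P_ku_k/\rho_k$ and $s_k:=\mu_k\rho_k/\sqrt n$. Given $u_k$, the vector $z_k$ has law $\Gauss(0,I_n)$, so it is independent of $\rho_k$. In this notation,
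\begin{equation}\label{eq:reduction}
  G_k=\frac{\rho_k^2}{\sqrt n}\,D_{s_k}(x_k,z_k),\qquad\text{where}\quad
  D_s(x,z):=\frac{f(x+sz)-f(x-sz)}{2s}\,z .
\end{equation}
The formula for the mean in the next lemma is classical (cf.~\cite{NS}). Here it comes from the same identity as the second moment.

\begin{lemma}\label{lem:main}
Let $x\in\R^n$, $s>0$ and $z\sim\Gauss(0,I_n)$. Then
\[
  \E D_s(x,z)=\E g(x+sz),\qquad \E\|D_s(x,z)\|^2\le\frac{\pi^2}{4}(n+1)L^2 .
\]
\end{lemma}
\begin{proof}
Take $w\sim\Gauss(0,I_n)$ and $\theta$ uniform on $[0,\pi]$, with $z,w,\theta$ independent, and put
\[
  a:=z\cos\theta+w\sin\theta,\qquad b:=z\sin\theta-w\cos\theta .
\]
For each $\theta$ the map $(z,w)\mapsto(a,b)$ is orthogonal. Hence $a,b,\theta$ are independent and $a,b\sim\Gauss(0,I_n)$. As $\theta$ runs from $0$ to $\pi$, the point $a$ moves from $z$ to $-z$ with velocity $-b$, and $z=a\cos\theta+b\sin\theta$ throughout. So \eqref{eq:ftc}, applied to the curve $x+sa$, gives
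\begin{equation}\label{eq:identity}
  D_s(x,z)=\E_\theta Y,\qquad Y:=\frac\pi2\,\ip{q}{b}\,(a\cos\theta+b\sin\theta),\qquad q:=g(x+sa).
\end{equation}
The vector $q$ depends only on $a$. We now average over $\theta$ with $a,b$ fixed, and then over $b$ using \eqref{eq:moments}. Since $\E\cos\theta=0$ and $\E\sin\theta=2/\pi$,
\[
  \E D_s(x,z)=\E Y=\E[\ip qb\, b]=\E q .
\]
Since $\E\cos^2\theta=\E\sin^2\theta=\frac12$ and $\E[\sin\theta\cos\theta]=0$, Jensen's inequality gives
\[
  \E\|D_s(x,z)\|^2\le\E\|Y\|^2
  =\frac{\pi^2}{8}\,\E\big[\ip qb^2(\|a\|^2+\|b\|^2)\big]
  =\frac{\pi^2}{8}\,\E\big[\|q\|^2(\|a\|^2+n+2)\big].
\]
Finally, $\|q\|\le L$ and $\E\|a\|^2=n$.
\end{proof}

\section{Global Convergence}\label{sec:global}
\begin{theorem}\label{thm:global}
Under Assumption~\ref{as:convex}, the iterates \eqref{eq:alg} satisfy, for every $N\ge1$,
\begin{equation}\label{eq:global}
  \sum_{k=0}^{N-1}\alpha_k\,\E\Delta_k\le\frac{\sqrt n}{2d}\,r_0^2
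  +L\sqrt{d+2}\sum_{k=0}^{N-1}\alpha_k\mu_k
  +\frac{\pi^2L^2(d+2)(n+1)}{8\sqrt n}\sum_{k=0}^{N-1}\alpha_k^2 .
\end{equation}
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:main} to \eqref{eq:reduction} with $x_k$ and $\rho_k$ fixed. Since $\E\rho_k^4=d(d+2)$,
\begin{equation}\label{eq:G}
  \E_kG_k=\frac1{\sqrt n}\,\E_k\big[\rho_k^2\,g(x_k+s_kz_k)\big],\qquad
  \E_k\|G_k\|^2\le V:=\frac{\pi^2L^2d(d+2)(n+1)}{4n}.
\end{equation}
For $v=s_kz_k$, the subgradient inequality and Lipschitz continuity give
\[
  \ip{g(x_k+v)}{x_k-x^*}\ge f(x_k+v)-f(x^*+v)\ge f(x_k+v)-f(x^*)-L\|v\| .
\]
By Jensen's inequality, the average of the right side over $z_k$ is at least $\Delta_k-L\mu_k\rho_k$. We have $\E\rho_k^2=d$ and $\E\rho_k^3\le(\E\rho_k^2\,\E\rho_k^4)^{1/2}=d\sqrt{d+2}$, and so
\begin{equation}\label{eq:drift}
  \ip{\E_kG_k}{x_k-x^*}\ge\frac d{\sqrt n}\big(\Delta_k-L\mu_k\sqrt{d+2}\big).
\end{equation}
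Expanding $r_{k+1}^2=\|x_k-x^*-\alpha_kG_k\|^2$ now yields
\[
  \E r_{k+1}^2\le\E r_k^2-\frac{2d}{\sqrt n}\,\alpha_k\big(\E\Delta_k-L\mu_k\sqrt{d+2}\big)+V\alpha_k^2 .
\]
Sum over $k<N$, drop $\E r_N^2\ge0$, and multiply by $\sqrt n/(2d)$.
\end{proof}

Theorem~\ref{thm:global} implies \cite[Theorem~1]{NPT}. That theorem is \eqref{eq:global} with the second and third coefficients replaced by
\[
  \frac{L(d+3)^{3/2}}{d}\qquad\text{and}\qquad\frac{L^2(d+4)^2(n+4)}{c\,d\sqrt n}.
\]
Here $c>0$ is an absolute constant such that $\Prob(|F(z)-\E F(z)|\ge t)\le2e^{-ct^2}$ for every $1$-Lipschitz $F$ and standard Gaussian $z$. Taking $F$ linear and $t\to\infty$ shows that $1/c\ge2>\pi^2/8$. Both coefficients are therefore larger than ours.

For the constant parameters $\alpha_k=r_0/\sqrt{VN}$ and $\mu_k=\varepsilon/(2L\sqrt{d+2})$, inequality \eqref{eq:global} gives
\[
  \min_{k<N}\E\Delta_k\le\frac\pi2Lr_0\sqrt{\frac{(d+2)(n+1)}{dN}}+\frac\varepsilon2 .
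\]
Thus $N\ge3\pi^2L^2r_0^2(n+1)/\varepsilon^2$ iterations, of two evaluations each, give accuracy $\varepsilon$.

\section{Local Convergence}\label{sec:local}
This section determines for which $d$ the local theorem of \cite{NPT} is valid.

\subsection{Assumptions}
That theorem uses two more assumptions.
\begin{assumption}\label{as:dim}
As $n\to\infty$, both $d\to\infty$ and $d/n\to0$.
\end{assumption}
\begin{assumption}\label{as:local}
There are a neighborhood $B^*$ of $x^*$, Alexandrov Hessians $\tilde H(y)\succeq0$, subgradients $g_y\in\partial f(y)$, and constants $\tau,\tilde L,\bar\lambda>0$ and $\sigma\in(0,1)$ such that, for all $x,y\in B^*$,
\begin{equation}\label{eq:relative}
  \frac\tau2(x-y)^\top\tilde H(y)(x-y)\le f(x)-f(y)-\ip{g_y}{x-y}\le\frac{\tilde L}2(x-y)^\top\tilde H(y)(x-y),
\end{equation}
and at least $\sigma n$ eigenvalues of $\tilde H(y)$ are $\ge\bar\lambda$.
\end{assumption}
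For smooth $f$, these objects are $g_y=\nabla f(y)$ and $\tilde H(y)=\nabla^2f(y)$. Fix $\varepsilon_0\in(0,1)$. As in \cite{NPT}, let $C_0>0$ be the absolute constant of the Johnson--Lindenstrauss lemma, and put
\[
  C:=1-6e^{-d}-2e^{-C_0d/4},\qquad
  C_1:=\frac{8L}{(1-\varepsilon_0)^2\tau C\sigma^2\bar\lambda},\qquad
  C_2:=\frac{2\sqrt3\,\tilde L}{(1-\varepsilon_0)^2\tau C\sigma^2\bar\lambda}.
\]
\begin{claim}[{\cite[Theorem~3]{NPT}}]
Let Assumptions~\ref{as:convex}--\ref{as:local} hold, let $n$ be at least a threshold $n_0(\varepsilon_0,\sigma)$, and suppose that
\begin{equation}\label{eq:H}
  x_k\in B^*\quad\text{and}\quad\mu_k\,\tr\big(P_k^\top\tilde H(x_k)P_k\big)\le1\qquad\text{for all }k\ge0.\tag{H}
\end{equation}
Then, for each $N\ge1$, one or both of the following are true:
\begin{align}
  \sum_{k=0}^{N-1}\alpha_k\,\E\Delta_k&\le\frac{r_0^2}2+L\sqrt d\sum_{k=0}^{N-1}\alpha_k\mu_k
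  +\frac{L^2(n+4)(d+4)^2}{cn}\sum_{k=0}^{N-1}\alpha_k^2,\label{eq:A}\tag{A}\\
  \min_{k<N}\Delta_k&\le LC_1\frac{\sqrt{8d+41}}{d}+\frac{LC_2}{n\sqrt d}.\label{eq:B}\tag{B}
\end{align}
\end{claim}
Condition \eqref{eq:H} is a random event. It never has probability one, because $\mu_0>0$ is an input and $\tr(P_0^\top\tilde H(x_0)P_0)$ is unbounded when $x_0\in B^*$. Requiring \eqref{eq:H} almost surely would thus make the claim vacuous. We therefore read the claim as a statement about the runs on which \eqref{eq:H} holds. Remark~\ref{rem:readings} deals with other readings.

\subsection{Local Guarantee for $d\ge\sqrt n$}
In this range, Theorem~\ref{thm:global} already gives \eqref{eq:A} with $\sqrt{d+2}$ in place of $\sqrt d$. The only work in the next proof is to recover that exact constant.

\begin{theorem}\label{thm:local}
Let Assumption~\ref{as:convex} hold and let $d\ge3$. Then \eqref{eq:global} holds with $\sqrt d$ in place of $\sqrt{d+2}$. If also $d\ge\sqrt n$, then \eqref{eq:A} holds for every $N\ge1$, and so the local claim is true.
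\end{theorem}
\begin{proof}
Fix $x_k$, write $\rho=\rho_k$, and define $\psi(t):=\E_{z_k}f(x_k+t\mu_kz_k/\sqrt n)-f(x_k)$ for $t\ge0$. This function is convex, nonnegative and $L\mu_k$-Lipschitz, and $\psi(0)=0$. Hence $0\le\psi'\le L\mu_k$ almost everywhere. With $v=s_kz_k$, the number $\rho^{-1}\E_{z_k}\ip{g(x_k+v)}{v}$ is a subgradient of $\psi$ at $\rho$, so it equals $\psi'(\rho)$ almost surely. Combining \eqref{eq:G} with
\[
  \ip{g(x_k+v)}{x_k-x^*}\ge f(x_k+v)-f(x^*)-\ip{g(x_k+v)}{v}
\]
gives
\[
  \sqrt n\,\ip{\E_kG_k}{x_k-x^*}\ge d\Delta_k-\E_\rho\big[\rho^3\psi'(\rho)-\rho^2\psi(\rho)\big].
\]
The density $p(t)\propto t^{d-1}e^{-t^2/2}$ of $\rho$ satisfies $(tp)'=(d-t^2)p$. Integrating by parts against $\psi(t)$ and against $t$, we obtain
\[
  \E_\rho[\rho^2\psi(\rho)]=\E_\rho[\rho\psi'(\rho)]+d\,\E_\rho\psi(\rho),\qquad \E[\rho^3-\rho]=d\,\E\rho .
\]
For $0\le t\le1$ and $d\ge3$ we have $t-t^3<0.4<\frac{\sqrt d}2(\sqrt d-t)^2$. Therefore
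\begin{align*}
  \E_\rho\big[\rho^3\psi'(\rho)-\rho^2\psi(\rho)\big]
  &\le\E_\rho\big[(\rho^3-\rho)\psi'(\rho)\big]\le L\mu_k\,\E(\rho^3-\rho)_+\\
  &\le L\mu_k\,\E\Big[\rho^3-\rho+\tfrac{\sqrt d}2(\sqrt d-\rho)^2\Big]=L\mu_k\,d^{3/2}.
\end{align*}
So \eqref{eq:drift}, and with it \eqref{eq:global}, holds with $\sqrt d$ in place of $\sqrt{d+2}$.

If $d\ge\sqrt n$, the first coefficient in \eqref{eq:global} is at most $\frac12$. The third is $\frac{\sqrt n}{2d}V\le\frac V2\le\frac{L^2(n+4)(d+4)^2}{cn}$. This proves \eqref{eq:A}.
\end{proof}

\subsection{A Counterexample below $\sqrt n$}
By \eqref{eq:G}, the mean step has length at most $\alpha_kLd/\sqrt n$. When $d/\sqrt n$ stays below $1$, this is too slow for \eqref{eq:A}. To show it, fix $\kappa\in(0,1)$, set $\delta:=(1-\kappa)/8$, and take
\begin{equation}\label{eq:example}
  f(x)=\sqrt{\delta^2+\|x\|^2},\qquad x^*=0,\qquad B^*=\{x:\|x\|<4\},\qquad\|x_0\|=1 .
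\end{equation}
Assumption~\ref{as:convex} holds with $L=1$. The eigenvalues of $\tilde H(x)=\nabla^2f(x)$ are $1/f(x)$ and $\delta^2/f(x)^3$. They are at most $1/\delta$ everywhere and at least $\delta^2/125$ on $B^*$. By Taylor's formula, Assumption~\ref{as:local} holds with
\[
  \bar\lambda=\delta^2/125,\qquad\tau=1/\tilde L=\delta^3/125,\qquad\sigma=1/2 .
\]
None of these constants depends on $n$ or $d$. Assumption~\ref{as:dim} holds along any sequence with $d\to\infty$ and $d\le\kappa\sqrt n$.

\begin{theorem}\label{thm:counter}
There is $d_0=d_0(\kappa,\varepsilon_0)$ with the following property. Let $d_0\le d\le\kappa\sqrt n$, and run \eqref{eq:alg} on \eqref{eq:example} with
\[
  \mu_k=2^{-k}/N\quad(k\ge0),\qquad\alpha_k=1/N\quad(k<N),\qquad\alpha_k=2^{-k}/N\quad(k\ge N).
\]
Then $n\ge n_0$, inequality \eqref{eq:A} is false for all large $N$, and the probability that \eqref{eq:H} holds while \eqref{eq:B} fails tends to $1$ as $N\to\infty$.
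\end{theorem}
\begin{proof}
The right side of \eqref{eq:B} tends to $0$ as $d\to\infty$, uniformly in $n$. Choose $d_0\ge n_0$ so that it is less than $6\delta$ for all $d\ge d_0$. From now on $n$ and $d$ are fixed.

The parameters satisfy $\sum_k\alpha_k\le2$, $\sum_k\alpha_k^2\le2/N$ and $\sum_k\mu_k=2/N$. By \eqref{eq:G}, the martingale $M_k:=\sum_{j<k}\alpha_j(G_j-\E_jG_j)$ satisfies $\E\|M_k\|^2\le2V/N$. Let $\Omega$ be the event that
\[
  \|M_k\|\le\delta\quad\text{and}\quad\mu_k\,\tr(P_k^\top P_k)\le\delta\qquad\text{for all }k\ge0 .
\]
Doob's maximal inequality gives $\Prob(\sup_k\|M_k\|>\delta)\le\delta^{-2}\sup_k\E\|M_k\|^2$. Together with Markov's inequality and $\E\,\tr(P_k^\top P_k)=nd$, it yields
\[
  1-\Prob(\Omega)\le\frac{2V}{N\delta^2}+\frac{2nd}{N\delta}\longrightarrow0\qquad(N\to\infty).
\]
By \eqref{eq:G} again, $\|\E_jG_j\|\le d/\sqrt n\le\kappa$. So on $\Omega$,
\[
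  \|x_k-x_0\|\le\kappa\sum_{j<k}\alpha_j+\delta<3\qquad\text{for all }k .
\]
This bound and $\tilde H\preceq I_n/\delta$ show that \eqref{eq:H} holds on $\Omega$. For $k<N$ it also gives, on $\Omega$,
\[
  \Delta_k\ge\|x_k\|-\delta\ge1-2\delta-\kappa k/N\ge6\delta ,
\]
so \eqref{eq:B} fails there. Finally, $\Delta_k\ge0$ on every run, and hence
\begin{equation}\label{eq:fail}
  \sum_{k<N}\alpha_k\,\E\Delta_k\ge\sum_{k<N}\alpha_k\,\E[\Delta_k\mathbf 1_\Omega]
  \ge\Prob(\Omega)\Big(1-2\delta-\frac\kappa2\Big)=\Prob(\Omega)\Big(\frac12+2\delta\Big).
\end{equation}
The right side of \eqref{eq:A} is $\frac12+O(1/N)$. Thus \eqref{eq:A} is false for large $N$.
\end{proof}

\begin{remark}\label{rem:readings}
Conditioning the expectations in \eqref{eq:A} on \eqref{eq:H} does not rescue the claim. Since $\Omega$ is contained in the event \eqref{eq:H}, the lower bound \eqref{eq:fail} still applies. Nor does it help to enforce \eqref{eq:H} on every run by shrinking $\mu_k$ or $\alpha_k$ whenever \eqref{eq:H} would be violated, because the runs in $\Omega$ are unchanged.
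\end{remark}

\begin{remark}
The proof in \cite{NPT} applies the lower bound in \eqref{eq:relative} with $y=x_k$ and
\[
  x=x_k-\tfrac1{\sqrt n}P_kP_k^\top(x_k-x^*)+\tfrac{\mu_k}{\sqrt n}P_ku_k .
\]
The middle term typically has length of order $\sqrt d\,r_k$. The hypotheses do not place this point in $B^*$, so \eqref{eq:relative} is not available for it.
\end{remark}

The complexity $O(d^2/\varepsilon^2)$ cannot be recovered by tuning the parameters either. This follows from a span argument of the kind familiar from first-order lower bounds \cite[Section~2.1.2]{Nesterov}.

\begin{proposition}\label{prop:span}
On the example \eqref{eq:example}, for every $d$ and every choice of $\alpha_k$ and $\mu_k$, adaptive or not,
\[
  \E\min_{k\le N}\Delta_k\ge1-\delta-\frac Nn .
\]
In particular, expected accuracy $\frac12$ requires $N\ge3n/8$.
\end{proposition}
\begin{proof}
For $k\le N$, the vector $x_k-x_0$ lies in the span of $z_0,\dots,z_{N-1}$. Let $\Pi$ be the orthogonal projection onto this span. The span has dimension at most $N$ and a rotation-invariant law, so $\E\|\Pi x_0\|^2\le N/n$. Since $\|x_0\|=1$,
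\[
  \Delta_k+\delta\ge\|x_k\|\ge\|x_0-\Pi x_0\|\ge\|x_0-\Pi x_0\|^2=1-\|\Pi x_0\|^2 .
\]
Take the minimum over $k\le N$ and then the expectation.
\end{proof}

\section{Conclusion}
The identity \eqref{eq:identity} reduces the global theorem of \cite{NPT} to calculus in one variable and low-order Gaussian moments. The two estimates it provides also settle the range of the local theorem asymptotically. That theorem holds for $d\ge\max\{3,\sqrt n\}$ and fails for large $d\le\kappa\sqrt n$ with $\kappa<1$. The failing range is the one in which $O(d^2/\varepsilon^2)$ would have improved on $O(n/\varepsilon^2)$.

\end{document}
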